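# A SHORT PROOF OF THE SPLIT COMPARISON THEOREM FOR MONOTONE ITERATION IN CLASS K LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

Certain linear programs, among them discounted Markov decision problems, can be solved without maintaining a basis inverse. Each transposed basis is split as $R-S$, and the dual vector is repeatedly replaced by the best result of one step of the corresponding linear iterations. The main result of Koehler, Whinston, and Wright [6, Theorem 4] is that a split with a smaller $S$ converges faster, in every component and at every iteration.

Their proof draws on the Fiedler-Pták theory of class K matrices [4], on two corollaries of that theory, and on a convergence theorem of Denardo [3] and Veinott [12]. It then carries matrix inequalities involving both sequences through an induction. Convergence from above is left to the reader. The proof also uses two conditions absent from the statement: the slower sequence is monotone, and $R_2^{-1}S_1\ge R_2^{-1}S_2$, where split 2 is the faster split.

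In this paper, the theorem is derived from one observation: a step of the faster split is a step of the slower split multiplied by a matrix which is at least the identity. As in [6], the splits are monotonic contractions and each maximum is attained by a single basis. It is shown that: (1) under the two conditions above, convergence and the comparison, from below and from above, have a short proof which cites no auxiliary theorem; (2) neither condition can be dropped; (3) without them, a smaller $S$ still gives a worst-case asymptotic rate which is at least as good.

## I. Background

Inequalities are componentwise, $e$ is a vector of ones, a prime denotes the transpose, and $\rho(\cdot)$ is the spectral radius.

**Definition 1** (Class K)

A square matrix is in class K if it has non-positive off-diagonal elements and a non-negative inverse.

Let $A$ have full row rank, let $b\ge0$, and suppose that the program

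$$\text{Max } c'x\quad\text{subject to}\quad Ax=b,\quad x\ge 0 \tag{1}$$

has an optimal solution. Write $A_J$ for the square matrix formed by the columns listed in $J$, and let $N$ be the finite set of lists $J$ with $A_J'\in K$. Program (1) is assumed to be a class K optimization, that is, every feasible basis, suitably ordered, belongs to $N$.

Put $v_J=(A_J')^{-1}c_J$. Let $J^*$ be a primal and dual feasible basis, so that $v^*=v_{J^*}$ is an optimal dual vector. Multiplying $A_J'v^*\ge c_J$ by $(A_J')^{-1}$ gives

$$v^*=v_{J^*}\ge v_J,\qquad J\in N. \tag{2}$$

A *split* specifies $A_J'=R_J-S_J$, with $R_J$ nonsingular, for each $J\in N$. The associated procedure is $v^{n+1}=Tv^n$, where

$$H_J=R_J^{-1}S_J,\qquad F_Jv=H_Jv+R_J^{-1}c_J,\qquad Tv=\max_{J\in N}F_Jv. \tag{3}$$

**Definition 2** (Admissible Split)

A split is admissible if $H_J\ge0$ and $\rho(H_J)<1$ for all $J\in N$, and if for each $v$ some one $J$ attains the maximum in (3) in all components.

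The first two requirements define the monotonic contractions of [6]. The third is the meaning given there to the maximum, since both the proof and the algorithm select a maximizing basis. For an admissible split, $F_J$ and $T$ are continuous and preserve order. Moreover, for every $v$,

$$F_J^nv=v_J+H_J^n(v-v_J)\longrightarrow v_J. \tag{4}$$

**Definition 3** (Lower and Upper Vectors)

For a given split, $x$ is a lower vector if $x\le Tx$, and $z$ is an upper vector if $z\ge Tz$.

These are exactly the starting vectors from which an admissible procedure increases or decreases monotonically.

The matrix which is split in [6] may also be $B^{-1}A_J'$, where $B\in K$ and $B\ge A_J'$. To cover this case, read $B^{-1}A_J'$ and $B^{-1}c_J$ for $A_J'$ and $c_J$. The vectors $v_J$ are unchanged, and the new inverse $I+(A_J')^{-1}(B-A_J')$ is non-negative. No other property of the bases is used in Section II.

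## II. Splits and Convergence Speed

A subscript 1 or 2 will indicate the split. The comparison of [6] consists of statements (a) and (b) below. Both are special cases of one enclosure.

**Theorem 1**

Let splits 1 and 2 be admissible, and suppose that

$$R_{J2}^{-1}R_{J1}\ge I,\qquad J\in N. \tag{5}$$

This holds, in particular, if $S_{J1}\ge S_{J2}$ and $R_{J2}^{-1}\ge0$. Let $x\le v\le z$, where $x$ is a lower vector and $z$ an upper vector for split 1. Then

$$T_1^nx\le T_2^nv\le T_1^nz,\qquad n\ge0, \tag{6}$$

and all three sequences converge to $v^*$. In particular:

(a) if $v\le T_1v$, then $T_1^nv\le T_2^nv\le v^*$ for all $n$;

(b) if $v\ge T_1v$, then $T_1^nv\ge T_2^nv\ge v^*$ for all $n$.

**Proof**

(i) *Convergence.* Consider any admissible split. If $x$ is a lower vector and $J$ attains the maximum at $x$, then $x\le F_Jx$. If $z$ is an upper vector, then $z\ge F_{J^*}z$. Iterating these inequalities and using (2) and (4) gives

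$$x\le v_J\le v^*\le z.$$

Since $T$ preserves order, it maps lower vectors to lower vectors and upper vectors to upper vectors. The iterates of either kind are therefore monotone and bounded. Their limit is fixed by $T$, so it is both a lower and an upper vector, and hence equals $v^*$.

(ii) *One step.* For both splits, $R_{Ji}(F_{Ji}u-u)=c_J-A_J'u$. Thus

$$F_{J2}u-u=R_{J2}^{-1}R_{J1}\,(F_{J1}u-u). \tag{7}$$

The multiplier equals $I+R_{J2}^{-1}(S_{J1}-S_{J2})$, which proves the sufficient condition for (5).

If $T_1u\ge u$, the step $F_{J1}u-u$ is non-negative for a maximizing $J$, so (5) and (7) give $T_2u\ge F_{J2}u\ge T_1u$. If $T_1u\le u$, that step is non-positive for every $J$, so $F_{J2}u\le F_{J1}u$ for every $J$ and $T_2u\le T_1u$.

(iii) *All steps.* Inequality (6) holds for $n=0$. Given (6) for $n$, apply $T_2$ and use (ii) at the two ends:

$$T_1^{n+1}x\le T_2T_1^nx\le T_2^{n+1}v\le T_2T_1^nz\le T_1^{n+1}z.$$

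By (i), the outer sequences converge to $v^*$. Also by (i), one may take $(x,z)=(v,v^*)$ in case (a) and $(x,z)=(v^*,v)$ in case (b).

Q.E.D.

Condition (5) is the inequality $R_{J2}^{-1}S_{J1}\ge R_{J2}^{-1}S_{J2}$ used in [6]. It appears there in Corollary 2, together with the assertion that $R_{J2}\in K$. Whenever $R_{J2}\in K$ and $S_{J1}\ge S_{J2}$, part (ii) verifies (5). Neither assertion follows from $S_{J1}\ge S_{J2}\ge0$ alone, as Section IV shows. The hypothesis of (a) is also used in [6], in the last line of the initial step of the induction.

Equation (7) is a rearrangement of the algebra in [6]. The saving comes from doing that algebra once, for one basis at one vector, before either sequence appears. The induction then contains no matrices and treats both directions together. Part (i) replaces the Denardo-Veinott theorem, and no Fiedler-Pták or Perron-Frobenius theory is needed.

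The order arguments are classical. Monotone enclosures are developed by Ortega and Rheinboldt [8]. Passing from one step to all steps is the usual way of comparing Jacobi and Gauss-Seidel iterations; see Bertsekas [2] and the related comparison of Tsitsiklis [10]. Alefeld and Volkmann [1] give necessary and sufficient conditions for one monotone iteration to be at least as fast as another, and Marek and Szyld [7] distinguish this from a comparison of spectral radii. No novelty is claimed here for the case of a single basis.

The proof of the comparison theorem is now complete. However, the statement in [6] does not define "faster" and mentions neither (5) nor the starting vector. The rest of this section proves a form of it which holds under the printed hypotheses alone. For an admissible split, define the worst-case asymptotic rate

$$r=\sup_v\ \limsup_{n\to\infty}\|T^nv-v^*\|^{1/n},$$

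which does not depend on the norm, and let $N^*=\{J\in N: v_J=v^*\}$.

Three standard facts are used [11]: $\|P^n\|^{1/n}\to\rho(P)$; if $P\ge0$, then $\rho(P)$ is an eigenvalue of $P$; and if $0\le P\le Q$, then $\rho(P)\le\rho(Q)$. The following lemma is Howard's policy improvement argument [5].

**Lemma 1**

Let $G_J$ be finitely many affine maps whose linear parts are non-negative with spectral radius less than 1. If $Gv=\max_JG_Jv$ is attained by one $J$ for each $v$, then $G$ has a fixed point.

**Proof**

Among the fixed points $u_J$ of the maps $G_J$, let $u$ have the largest component sum. If $L$ attains the maximum at $u$, then $u\le Gu=G_Lu$. Iterating $G_L$ gives $u\le Gu\le u_L$. The choice of $u$ forces equality.

Q.E.D.

**Theorem 2**

For an admissible split, every $v$ lies between a lower and an upper vector, $T^nv\to v^*$, and

$$r=\max_{J\in N^*}\rho(H_J).$$

If splits 1 and 2 are admissible and $S_{J1}\ge S_{J2}$ for all $J\in N$, then $r_2\le r_1<1$.

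**Proof**

(i) *Enclosure.* For $t>0$, Lemma 1 provides $x=Tx-te$ and $z=Tz+te$. These are a lower and an upper vector. Part (i) of the proof of Theorem 1 gives $Tx\le v^*\le Tz$ and $Tv^*=v^*$. Hence $x\le v^*-te$ and $z\ge v^*+te$, so $x\le v\le z$ for large $t$. Then $T^nx\le T^nv\le T^nz$, and $T^nv\to v^*$.

(ii) *Rate.* For $J\in N^*$,

$$T^n(v^*+e)-v^*\ge H_J^ne\ge0.$$

Since $\|H_J^ne\|_\infty=\|H_J^n\|_\infty$, it follows that $r\ge\rho(H_J)$.

If $J\notin N^*$, then $F_Jv^*\ne v^*=Tv^*$, so $J$ does not attain the maximum near $v^*$. Thus, for small $y$,

$$T(v^*+y)-v^*=\max_{J\in N^*}H_Jy, \tag{8}$$

and one $J\in N^*$ attains the right side. By scaling, the right side is attained for every $y$.

Let $\theta>\max_{J\in N^*}\rho(H_J)$, and apply Lemma 1 to the maps $y\mapsto\theta^{-1}H_Jy+e$, $J\in N^*$. The resulting fixed point $d$ satisfies $H_Jd\le\theta d$ for all $J\in N^*$. Also, $d=\sum_{k\ge0}\theta^{-k}H_L^ke\ge e$ for a maximizing $L$. These matrices $H_J$ therefore have norm at most $\theta$ with respect to $\|y\|=\max_k|y_k|/d_k$. By (i), every sequence eventually remains where (8) holds. Hence $r\le\theta$, and the formula follows.

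(iii) *Comparison.* For either split,

$$(I-H_J)^{-1}=I+(A_J')^{-1}S_J. \tag{9}$$

Thus $0\le(I-H_{J2})^{-1}\le(I-H_{J1})^{-1}$. The spectral radii of these matrices are $1/(1-\rho(H_{J2}))$ and $1/(1-\rho(H_{J1}))$, so $\rho(H_{J2})\le\rho(H_{J1})$. Since $N^*$ does not depend on the split, $r_2\le r_1<1$.

Q.E.D.

The convergence statement is the Denardo-Veinott theorem in the form quoted in [6]. The use of a weighted norm goes back to Veinott [12], and growth rates of recursions such as (8) are studied by Zijm [13]. Part (iii) is Varga's comparison argument [11].

## III. Applications

Suppose that the members of $N$ are formed by choosing one column for each row independently, as in a discounted Markov decision problem. Write $A_J'=D_J-L_J-U_J$, where $D_J$ is the positive diagonal and $L_J,U_J\ge0$ are strictly lower and upper triangular. Three splits considered in [6] are:

(i) the Neumann split, $R_J=sI$, where $sI\ge D_J$ for all $J$;

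(ii) the Jacobi split, $R_J=D_J$;

(iii) the Gauss-Seidel split, $R_J=D_J-L_J$.

In each case $R_J^{-1}\ge0$ and $S_J\ge0$. Hence $H_J\ge0$ and, by (9), $(I-H_J)^{-1}\ge0$. These two inequalities give

$$0\le\sum_{k<n}H_J^k=(I-H_J^n)(I-H_J)^{-1}\le(I-H_J)^{-1}, \tag{10}$$

so $H_J^n\to0$ and $\rho(H_J)<1$. Component $k$ of $F_Jv$ is determined by $v$, the $k$th chosen column, and the earlier components, and it is non-decreasing in those components. Choosing the best column for each row in turn therefore attains the maximum.

Thus all three splits are admissible. Since $S_J$ decreases down the list, both theorems apply to any pair of them, with the earlier one as split 1.

Theorem 1 also covers Totten's split [9], for which the comparison is stated without proof in [6]. Let split 1 be admissible, let $0\le Q\le H_{J1}$ for all $J$, and put $R_{J2}=R_{J1}(I-Q)$. Then

$$R_{J2}^{-1}R_{J1}=(I-Q)^{-1}=\sum_{k\ge0}Q^k\ge I,$$

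which is (5). This multiplier does not depend on $J$, so by (7) a maximizing basis for split 1 is also one for split 2. Finally,

$$H_{J2}=(I-Q)^{-1}(H_{J1}-Q)\ge0,\qquad (I-H_{J2})^{-1}=I+(I-H_{J1})^{-1}(H_{J1}-Q)\ge0,$$

so split 2 is admissible by (10).

## IV. Computational Examples

The following program is taken from [6]:

$$\text{Max } 2x_1+3x_2+1.6x_3+1.7x_4$$

subject to

$$0.8x_1+x_2-x_3-0.8x_4=2,$$

$$-0.4x_1-0.2x_2+0.7x_3+0.5x_4=3,\qquad x\ge0.$$

Here $v^*=(21,37)$, and $0$ is a lower vector for the Jacobi split. Starting there gives:

| $n$ | Jacobi | Gauss-Seidel |
|---|---|---|
| 1 | (3, 3.4) | (3, 8.2) |
| 2 | (4.2, 8.2) | (6.6, 13.96) |
| 3 | (6.6, 10.12) | (9.48, 18.568) |

The first step uses $J=(2,4)$, and (7) reads

$$\begin{pmatrix}3\\8.2\end{pmatrix}=\begin{pmatrix}1&0\\1.6&1\end{pmatrix}\begin{pmatrix}3\\3.4\end{pmatrix}.$$

The remaining examples show why the conditions are needed. Each has a single basis and $c=0$, so that $v^*=0$.

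(a) *The starting vector.* Let

$$A=\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix},\qquad v=(0,-4)\le v^*.$$

The Jacobi iterates $(-2,0),(0,-1),\dots$ always have one exact component. The Gauss-Seidel iterates $(-2,-1),(-1/2,-1/4),\dots$ never do. Thus the hypothesis $v\le T_1v$ in Theorem 1(a) cannot be weakened to $v\le v^*$.

From $v=(1,-1)$, the Neumann split with $s=3/2$ reaches $v^*$ in one step, while the Jacobi split multiplies the error by $-1/2$ at each step. Thus the comparison in Theorem 2 cannot be made separately for each starting vector.

(b) *The splits.* Let

$$A=I,\qquad S_1=\begin{pmatrix}0&1\\0&1\end{pmatrix},\qquad S_2=\begin{pmatrix}0&1\\0&0\end{pmatrix}.$$

Then $S_1\ge S_2\ge0$, $H_1=S_1/2$, and $H_2=S_2$. All the printed hypotheses of [6, Theorem 4] hold, but $R_2\notin K$ and (5) fails. From $v=(-2,-2)$ both sequences increase to $v^*$, and yet

$$T_1v=(-1,-1),\qquad T_2v=(-2,0).$$

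Thus (5) cannot be replaced by $S_1\ge S_2\ge0$.

For a single basis, (5) is in fact necessary for Theorem 1(a). Any $y\ge0$ is the first step of split 1 from the lower vector $v^*-(I-H_1)^{-1}y$. By (7), statement (a) then requires $R_2^{-1}R_1y\ge y$ for all $y\ge0$, which is (5).
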